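\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{etoolbox}
\AtEndEnvironment{proof}{\qed}
\usepackage{hyperref}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MA}{M_{\mathrm A}}
\newcommand{\MB}{M_{\mathrm B}}
\newcommand{\MC}{M_{\mathrm C}}

\begin{document}
\title{The Price of Continuity in Facility Location for Agents on a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider deterministic mechanisms that locate $k$ facilities for $n$ agents on the real line. Fullerton, Hu, and Plaxton allow the facilities to lie in the Manhattan plane. For $k=2$ they give a mechanism that is $15$-approximate for the social cost, strategyproof up to a constant factor, and Lipschitz continuous. We determine how far this ratio can be improved, and what happens with more facilities. For two facilities, the three properties can be obtained with any ratio above $2$, while continuity alone excludes every ratio below $2$. For $k\ge3$ some facility has to jump, so we only ask that the cost of service at each point of the line vary continuously, uniformly over the line. If the facilities stay on the line, the best ratio is then $\Theta(kn)$ for $n\ge2k$. In the Manhattan plane, the threshold drops to exactly $k$. Any ratio above $k$ is achieved by a mechanism that is approximately strategyproof and has Lipschitz service costs, with factors independent of $n$, and no mechanism with continuous service costs achieves a ratio below $k$ for all $n$. Thus the extra dimension, which was introduced to limit manipulation, also removes a linear lower bound that has nothing to do with incentives.

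\keywords{Facility Location \and Mechanism Design \and Lipschitz Continuity}
\end{abstract}

\section{Introduction}

In the $k$-facility location problem, $n$ agents report positions on the real line and a mechanism chooses sites for $k$ facilities. An agent's service cost is their distance to the closest site, and the social cost is the total over all agents. Besides a low social cost, we would like the mechanism to offer little reward for lying, and to react only slightly to a slight change in the reports. All mechanisms in this paper are deterministic.

For one facility, the median meets all three goals~\cite{PT}. For two facilities on the line, strategyproofness forces an approximation ratio of $\Omega(n)$~\cite{Lu}. Fullerton, Hu, and Plaxton~\cite{FHP} escape this bound by placing the facilities in the plane and by tolerating lies that gain at most a constant factor. They also address the third goal. Their mechanism $M_2$ stays on the line and is $3$-approximate and Lipschitz. Their mechanism $M_4$ uses the plane and is $15$-approximate, constant-strategyproof, and Lipschitz. They prove no lower bound for Lipschitz mechanisms, and they leave the case of more than two facilities open.

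We ask how much efficiency must be given up for continuity. For $k\ge3$, we first have to decide what should be continuous. Suppose that three facilities serve four agents at $0$, $a$, $1$, and $1+a'$, where $a$ and $a'$ are tiny. Any mechanism with a finite ratio puts two facilities near $0$ when $a>0=a'$, and two near $1$ when $a'>0=a$. So some facility must jump. However, no user of the facilities would notice this jump. We therefore compare two solutions by the largest difference between the service costs that they offer at a point of the line. We call a mechanism \emph{cost-continuous} or \emph{cost-Lipschitz} if it is continuous or Lipschitz with respect to this distance. For facilities on the line, this is the Hausdorff distance between the sets of sites, so facilities are free to merge and split.

\subsection{Our Contributions}

As in~\cite{FHP}, distances in the plane are Manhattan distances. Here and below, ``constant'' means independent of $n$. We prove three results.

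First, merging and splitting are not enough. For $k\ge3$ and $n\ge2k$, the best ratio of a cost-continuous mechanism with facilities on the line is $\Theta(kn)$. For fixed odd $k$ it is $(1/2+o(1))kn$ (Theorem~\ref{thm:line}). The lower bound also applies in the plane if the set of sites is required to move continuously.

Second, for cost-continuous mechanisms in the plane, the infimum of the ratios that can be guaranteed for all $n$ is exactly $k$ (Theorem~\ref{thm:plane}). For $k\ge2$ and $0<\eps\le1/8$, we give a mechanism that is $(1+11\eps)k$-approximate, $(10k^2/\eps)$-strategyproof, and $O(k^4/\eps^6)$-cost-Lipschitz. The matching lower bound assumes nothing about incentives. More generally, against an optimum with $b\le k$ facilities, the threshold is exactly $k/(k-b+1)$. The plane helps because a facility that is about to move quickly can first rise until it is irrelevant to every point of the line.

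Third, we find the best ratio in the original setting of~\cite{FHP}, where there are two facilities and their positions must be Lipschitz. We give a mechanism that is $(2+22\eps)$-approximate, $(40/\eps)$-strategyproof, and $O(1/\eps^2)$-Lipschitz. No Lipschitz mechanism has a ratio below $2$ when $n\ge4$ (Theorem~\ref{thm:two}). Thus the ratio $15$ of $M_4$ and the ratio $3$ of $M_2$ can both be replaced by any number above $2$, and by no number below $2$.

\subsection{Related Work}

\subsubsection{Facilities Off the Line}
Following~\cite{FHP}, Gomes et al.~\cite{Gomes} and Nguyen et al.~\cite{Nguyen} study strategyproof mechanisms that place one facility in the plane for agents on a line, under the maximum cost objective. With the Manhattan distance, the height of a facility acts as an entrance fee. Ma et al.~\cite{Ma} study fees that are a given function of the site, whereas here the mechanism chooses them. We take from~\cite{FHP} the idea of limiting manipulation by giving a facility a height inversely proportional to its load. Our strategyproofness proof follows the same principle as theirs.

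\subsubsection{Facility Location Under Motion}
Durocher~\cite{Durocher} studies approximations of the $k$-center and the $k$-median by facilities of bounded velocity, and shows that no bounded ratio is possible for three facilities. Van der Hoog et al.~\cite{Hoog} bound the loss that continuous motion causes in $k$-center problems. Their lower bound of $2$ for the sum of radii uses three collinear points, as does our bound for two facilities. Their algorithms may use the history of the motion, as may algorithms for facility reallocation~\cite{Realloc}. A mechanism sees only the current reports.

\subsubsection{Finite Subset Spaces}
Kovalev~\cite{Kovalev} constructs Lipschitz retractions between spaces of finite subsets of the line, and our mechanism on the line uses the same idea of shrinking all gaps. Akofor and Kovalev~\cite{AK} derive lower bounds for such retractions from a theorem of Andersen, Marjanovi\'c, and Schori~\cite{AMS}. Our lower bound on the line adapts the proof of~\cite[Theorem~5.1]{AK}. The factor $n$ comes from placing many agents at the two pinned points. Our lower bound in the plane uses a covering argument of Knaster--Kuratowski--Mazurkiewicz type.

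\section{Preliminaries}

We mostly use the notation of~\cite{FHP}. Fix $k\ge2$, and let $[m]$ denote $\{1,\dots,m\}$. An \emph{$n$-profile} is a nondecreasing vector $\pi$ in $\R^n$. A \emph{solution} $\tau$ is a list of $k$ points of $\R^2$ in lexicographic order, with repetitions allowed. It is \emph{1-D} if all of its points lie on the horizontal axis, which we identify with $\R$. For a real number $x$, let
\[
d(x,(y,h))=|x-y|+|h|,\qquad d(x,\tau)=\min_{j\in[k]}d(x,\tau_j).
\]
Note that $d(x,\tau)$ is $1$-Lipschitz in $x$. The social cost is $C(\pi,\tau)=\sum_i d(\pi_i,\tau)$. Let $C_b(\pi)$ denote the minimum social cost with $b$ facilities, and let $C(\pi)=C_k(\pi)$. Projecting a solution onto the line increases no service cost, so the minimum is attained on the line.

For solutions $\tau$ and $\tau^*$, let
\[
\|\tau-\tau^*\|_1=\sum_{j\in[k]}\|\tau_j-\tau_j^*\|_1,\qquad
D(\tau,\tau^*)=\sup_{x\in\R}|d(x,\tau)-d(x,\tau^*)|.
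\]
Then $D$ is a pseudometric and $D(\tau,\tau^*)\le\|\tau-\tau^*\|_1$. On 1-D solutions, $D$ is the Hausdorff distance between the two sets of sites.

A \emph{mechanism} $M$ assigns a solution to each profile. It is 1-D if all of these solutions are 1-D. We say that $M$ is
\begin{enumerate}
\item \emph{$\alpha$-approximate} if $C(\pi,M(\pi))\le\alpha C(\pi)$ for all $\pi$;
\item \emph{$\lambda$-strategyproof} if $d(\pi_i,M(\pi))\le\lambda\,d(\pi_i,M(\pi^*))$ whenever $\pi^*$ is obtained from $\pi$ by changing the report $\pi_i$ and sorting;
\item \emph{$\kappa$-Lipschitz} if $\|M(\pi)-M(\pi^*)\|_1\le\kappa\|\pi-\pi^*\|_1$ for all $n$-profiles $\pi,\pi^*$;
\item \emph{$\kappa$-cost-Lipschitz} if $D(M(\pi),M(\pi^*))\le\kappa\|\pi-\pi^*\|_1$ for all $n$-profiles $\pi,\pi^*$;
\item \emph{cost-continuous} if it is continuous on the $n$-profiles with respect to $D$.
\end{enumerate}
The first three notions are those of~\cite{FHP}. The third implies the fourth, and the fourth implies the fifth. Each of our lower bounds uses the behavior of the mechanism for a single value of $n$. All constants hidden by $O(\cdot)$ are absolute.

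\section{Facility Location in $\R$}

\subsection{A Lower Bound}

Let $E_r$ denote the space of sets $S$ with $\{0,1\}\subseteq S\subseteq[0,1]$ and $|S|\le r$, under the Hausdorff distance. The following fact is~\cite[Corollary~2.5]{AK}, where it is deduced from~\cite[Theorem~3.4]{AMS}.

\begin{fact}\label{fact:retract}
If $r\ge3$ is odd, then no continuous map from $E_{r+1}$ to $E_r$ restricts to the identity on $E_r$.
\end{fact}

\begin{lemma}\label{lem:lineLower}
Let $k\ge3$, let $n>k$, and let $r$ be the largest odd integer not exceeding $k$. If a cost-continuous 1-D mechanism is $\alpha$-approximate on $n$-profiles, then $\alpha\ge r\lfloor(n-k+1)/2\rfloor$.
\end{lemma}
\begin{proof}
Let $w=\lfloor(n-k+1)/2\rfloor$, and suppose that $\alpha<rw$. Let $Z$ be the simplex of vectors $z$ with $0=z_0\le z_1\le\dots\le z_r=1$. For $z$ in $Z$, define a profile $\pi(z)$ as follows. Put one agent at each of $z_1,\dots,z_{r-1}$. If $k$ is even, put one more agent at $w+5$. Divide the other $n-k+1$ agents as evenly as possible between $0$ and $1$. Let $F(z)$ be the set of sites chosen for $\pi(z)$.

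The profile is described by $k+1$ locations. Some gap $z_l-z_{l-1}$ is at most $1/r$, and one of the indices $l-1$ and $l$ belongs to $[r-1]$. Building at the other $k$ locations shows that $C(\pi(z))\le1/r$. So the mechanism has social cost less than $w$. In particular, the service costs at $0$ and $1$ sum to less than $1$. Hence these two points are served by distinct sites, both in $(-1,2)$. If $k$ is even, then $F(z)$ also contains a site greater than $5$.

Let $a=\max(-1,\min F(z))$, and let $G(z)$ be the image of $F(z)$ under
\[
y\mapsto\max(a,\min(y,4-y)).
\]
This map fixes every site in $(-1,2)$. It sends $\min F(z)$ and every site greater than $5$ to $a$. Thus $2\le|G(z)|\le r$, and $G$ is continuous in the Hausdorff distance. Let $H(z)$ be the image of $G(z)$ under the increasing affine map that takes its minimum to $0$ and its maximum to $1$. Then $H\colon Z\to E_r$ is continuous.

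If exactly one gap $z_l-z_{l-1}$ is zero, then $\pi(z)$ has exactly $k$ distinct reports and $C(\pi(z))=0$. So $F(z)$ is the set of reports, and $H(z)=\{z_0,\dots,z_r\}$. By continuity, this equation holds on the whole boundary of $Z$.

The map $z\mapsto\{z_0,\dots,z_r\}$ is a continuous surjection from the compact space $Z$ to the metric space $E_{r+1}$, so it is a quotient map. It identifies only boundary points, and $H$ agrees on any two points that it identifies. Hence $H$ induces a continuous map from $E_{r+1}$ to $E_r$ that is the identity on $E_r$. This contradicts Fact~\ref{fact:retract}.
\end{proof}

\subsection{Mechanism $\MA$}

If $n\le k$, then mechanism $\MA$ builds at the reports. Otherwise, let $g_l=\pi_{l+1}-\pi_l$ for $l$ in $[n-1]$, let $\gamma$ be the $k$th largest of these gaps, and let $e_l=\max(0,g_l-\gamma)$. The mechanism builds at the points
\[
z_i=\frac{\pi_1+\pi_n}{2}+\frac12\sum_{l<i}e_l-\frac12\sum_{l\ge i}e_l,\qquad i\in[n].
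\]
At most $k-1$ of the numbers $e_l$ are nonzero, so there are at most $k$ distinct sites.

\begin{lemma}\label{lem:lineUpper}
Mechanism $\MA$ is $(kn/2)$-approximate and $(k+1)$-cost-Lipschitz.
\end{lemma}
\begin{proof}
We may assume that $n>k$. Let $S$ be the sum of all gaps except the $k-1$ largest. An optimal solution divides the agents into at most $k$ consecutive groups, each of which costs at least its diameter. So $\gamma\le S\le C(\pi)$. Replacing each $e_l$ by $g_l$ in the formula for $z_i$ gives $\pi_i$. Hence
\[
|\pi_i-z_i|\le\frac12\sum_l\min(g_l,\gamma)=\frac{(k-1)\gamma+S}{2}\le\frac k2\,C(\pi),
\]
which proves the first claim.

Let $\delta=\|\pi-\pi^*\|_1$, and use stars for the quantities associated with $\pi^*$. We have $\sum_l|g_l-g_l^*|\le2\delta$ and $|\gamma-\gamma^*|\le\delta$. Since $e_l=e_l^*=0$ for all but $2(k-1)$ indices at most, $\sum_l|e_l-e_l^*|\le2k\delta$. Thus $|z_i-z_i^*|\le(k+1)\delta$ for all $i$.
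\end{proof}

\begin{theorem}\label{thm:line}
Let $k\ge3$ and $n\ge2k$. The best approximation ratio of a cost-continuous 1-D mechanism on $n$-profiles is $\Theta(kn)$. For fixed odd $k$, it is $(1/2+o(1))kn$ as $n\to\infty$. The lower bounds also hold for mechanisms in the plane whose set of sites is continuous in the Hausdorff distance.
\end{theorem}
\begin{proof}
The first two claims follow from Lemmas~\ref{lem:lineLower} and~\ref{lem:lineUpper}. For the last claim, project the sites onto the line. This gives a cost-continuous 1-D mechanism and does not increase the social cost.
\end{proof}

\section{Facility Location in $\R^2$}

In the plane, service costs can be continuous even though the set of sites is not. We show that this freedom lowers the best ratio to $k$.

\subsection{A Lower Bound}

Fix positive integers $w_0,\dots,w_k$ with sum $n$. For a vector $g$ in $\R_{\ge0}^k$, let $\pi(g)$ be the profile with $w_i$ agents at $z_i=g_1+\dots+g_i$ for $0\le i\le k$. Any solution has to pay for one of the $k$ gaps. The next lemma says that a cost-continuous mechanism sometimes pays for all of them.

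\begin{lemma}\label{lem:allGaps}
Let $M$ be cost-continuous and let $u_1,\dots,u_k$ be positive. There is a vector $g$ in $\R_{\ge0}^k$ with $\sum_l u_lg_l=1$ such that the costs $d_i=d(z_i,M(\pi(g)))$ satisfy $d_{l-1}+d_l\ge g_l$ for all $l$ in $[k]$.
\end{lemma}
\begin{proof}
On the simplex $\{g\ge0:\sum_lu_lg_l=1\}$, consider the continuous functions $f_l=\max(0,g_l-d_{l-1}-d_l)$. Note that $g_l=0$ implies $f_l=0$.

At every point of the simplex, some $f_l$ vanishes. Indeed, there are $k+1$ indices and $k$ facilities, so some $z_i$ and $z_j$ with $i<j$ have a common nearest facility. Then $d_i+d_j\ge z_j-z_i$. Since $d_{i+1}\ge d_j-(z_j-z_{i+1})$, we get $d_i+d_{i+1}\ge g_{i+1}$.

Suppose that $f=\sum_lf_l$ is positive everywhere. Reading indices cyclically, define a continuous map $T$ from the simplex to itself by $T(g)_{l+1}=f_l/(u_{l+1}f)$. By Brouwer's theorem, $T$ has a fixed point. At this point, $f_l=0$ implies $g_{l+1}=0$ and hence $f_{l+1}=0$. Since one $f_l$ vanishes, they all do, a contradiction.
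\end{proof}

\begin{lemma}\label{lem:planeLower}
Let $b$ belong to $[k]$, and let $M$ be a cost-continuous mechanism with $C(\pi,M(\pi))\le\alpha C_b(\pi)$ for all $n$-profiles $\pi$.
\begin{enumerate}
\item[(a)] If $R\ge2$ is an integer and $n\ge3R^{k-1}$, then $\alpha\ge\frac{R-1}{R+1}\cdot\frac{k}{k-b+1}$.
\item[(b)] If $b=k$ and $n>k$, then $\alpha\ge k/2$.
\item[(c)] If $b=k=2$ and $n\ge4$, then $\alpha\ge2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), let $w_i=R^i$ for $i<k$, and let $w_k\ge R^{k-1}$ account for the remaining agents. Apply Lemma~\ref{lem:allGaps} with $u_l=w_{l-1}$, and let $\pi=\pi(g)$. Then
\[
1\le\sum_{l\in[k]}w_{l-1}(d_{l-1}+d_l)\le\Bigl(1+\frac1R\Bigr)\sum_{i=0}^kw_id_i=\frac{R+1}{R}\,C(\pi,M(\pi)).
\]
Let $I$ consist of the $k-b+1$ indices $l$ with the smallest values of $w_{l-1}g_l$. Build $b$ facilities, one at $z_k$ and one at $z_{l-1}$ for each $l$ in $[k]\setminus I$. Send each agent to the first facility at or to the right of its location. Only gaps in $I$ are crossed, and gap $l$ is crossed by at most $w_0+\dots+w_{l-1}\le w_{l-1}R/(R-1)$ agents. Thus
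\[
C_b(\pi)\le\frac{R}{R-1}\cdot\frac{k-b+1}{k},
\]
and (a) follows.

For (b) and (c), take $u_l=1$ for all $l$, with weights $(1,\dots,1,n-k)$ and $(1,n-2,1)$, respectively. Every gap has an endpoint of weight $1$, so $C(\pi)\le\min_lg_l\le1/k$. Summing the inequalities of Lemma~\ref{lem:allGaps} shows that the social cost of $M$ is at least $1/2$ in case (b) and at least $1$ in case (c).
\end{proof}

\subsection{Mechanism $\MB$}

Fix $\eps$ in $(0,1/8]$. Mechanism $\MB$ treats the agents as divisible, cuts them into $k$ consecutive blocks whose largest cost is nearly as small as possible, and gives each block a facility. The main difficulty is to choose the cuts stably. We start with the definitions needed for this.

For an $n$-profile $\pi$, let $Q(u)=\pi_{\lceil u\rceil}$ for $0<u\le n$. Thus agent $i$ occupies the unit interval $(i-1,i]$. A \emph{block} is an interval $[p,q]\subseteq[0,n]$. Its \emph{mass} is $q-p$, which may be zero, and its \emph{cost} is
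\[
c(p,q)=\min_{y\in\R}\int_p^q|Q(u)-y|\,du.
\]
The cost is continuous in $p$ and $q$ and is monotone under inclusion. By dividing the minimizing integral into equal parts, we can split a block of cost $c$ into $r$ blocks of cost at most $c/r$.

For $j$ in $[k]$ and $q$ in $[0,n]$, let $m_j(q)$ be the minimum, over all partitions of $[0,q]$ into $j$ blocks, of the largest block cost. The function $m_j$ is continuous and nondecreasing, and $m_j(0)=0$. Let
\[
t=m_k(n).
\]
If $\pi$ is replaced by $\pi^*$, then each block cost changes by at most $\|\pi-\pi^*\|_1$. Hence so do $m_j(q)$ and $t$.

\begin{lemma}\label{lem:minmax}
The following inequalities hold.
\begin{enumerate}
\item[(a)] $t\le C_b(\pi)/(k-b+1)$ for all $b$ in $[k]$.
\item[(b)] $m_j(n)\ge2t$ for all $j\le k/2$.
\item[(c)] $m_{j+1}(q)\ge\min(m_j(p),c(p,q))$ for all $j<k$ and $p\le q$.
\end{enumerate}
\end{lemma}
\begin{proof}
An optimal solution with $b$ facilities gives a partition into $b$ blocks whose costs $c_1,\dots,c_b$ sum to $C_b(\pi)$. If this sum is zero, then $t=0$. Otherwise, let $T=C_b(\pi)/(k-b+1)$, and split block $l$ into $\max(1,\lceil c_l/T\rceil)$ blocks of cost at most $T$. This number is at most $c_l/T+1$, with strict inequality if $c_l>0$. So there are fewer than $k+1$ blocks in total, which proves (a).

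For (b), split each block of an optimal partition for $m_j(n)$ in two. For (c), consider any partition of $[0,q]$ into $j+1$ blocks. Either its last block contains $[p,q]$, or its first $j$ blocks cover $[0,p]$.
\end{proof}

If $t=0$, then there are at most $k$ distinct reports, and $\MB$ returns a 1-D solution whose set of sites is the set of reports. Now assume that $t>0$. Define
\[
N_j(q)=\min\Bigl(1,\max\Bigl(0,\frac{m_j(q)-t}{\eps t}\Bigr)\Bigr),\qquad N(q)=\sum_{j\in[k]}N_j(q).
\]
Informally, $N(q)$ is a fractional count of the cuts needed in $[0,q]$. Let $A=N(n)$. Since $N_k$ is identically zero, Lemma~\ref{lem:minmax}(b) gives $k/3\le\lfloor k/2\rfloor\le A\le k-1$. Extend $N$ to $\R$ by the value $0$ to the left of $0$ and the value $A$ to the right of $n$.

Cuts placed at fixed levels of $N$ could jump across intervals on which $N$ is constant. To prevent this, we add a small smoothed copy of $N$. Let $\varphi$ be the probability density $\varphi(z)=\frac12(1+|z|)^{-2}$, and let
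\[
\Psi(q)=N(q)+\frac1{6k}\int_{\R}N(q-z)\varphi(z)\,dz,\qquad
\theta=\frac Ak\Bigl(1+\frac1{6k}\Bigr).
\]
The second term of $\Psi$ has derivative
\begin{equation}\label{eq:rate}
\frac1{6k}\int\varphi(q-z)\,dN(z)>0.
\end{equation}
So $\Psi$ is continuous and strictly increasing, with limits $0$ and $k\theta$. Since $(k-1)(1+\frac1{6k})<k$, we have $1/3<\theta<1$, and
\[
\Psi(0)\le\frac A{6k}<\theta,\qquad\Psi(n)\ge A>(k-1)\theta.
\]
Hence the equations $\Psi(q_j)=j\theta$ for $j$ in $[k-1]$ define cuts $0<q_1<\dots<q_{k-1}<n$. Let $q_0=0$ and $q_k=n$. We refer to $[q_{j-1},q_j]$ as block $j$, and denote its mass by $s_j$.

Let $W_j$ be the interval of length $\eps s_j$ with the same midpoint as block $j$. Mechanism $\MB$ builds at the points $P_j=(y_j,h_j)$ for $j$ in $[k]$, where
\[
y_j=\frac1{\eps s_j}\int_{W_j}Q(u)\,du,\qquad
h_j=\frac{\eps t}{s_j}+\frac{\eps^2t}{ks_j^2}.
\]
The first term of $h_j$ limits manipulation, as in~\cite{FHP}. The second term takes the facility out of use when its block is nearly empty.

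We first bound the cost of each block.

\begin{lemma}\label{lem:blocks}
If $t>0$, then for all $j$ in $[k]$ we have $1/6\le N(q_j)-N(q_{j-1})<1$ and $c(q_{j-1},q_j)<(1+\eps)t$.
\end{lemma}
\begin{proof}
The function $\Psi$ increases by $\theta$ on each of $(-\infty,q_1],[q_1,q_2],\dots,[q_{k-1},\infty)$. Its second term accounts for at most $A/(6k)<1/6$ of this increase, and $N$ is constant on each side of $[0,n]$. This proves the first claim.

Suppose that $c(p,q)\ge(1+\eps)t$. Then $N_1(q)=1$, and Lemma~\ref{lem:minmax}(c) gives $N_{l+1}(q)\ge N_l(p)$ for all $l<k$. Since $N_k(p)=0$, we get $N(q)\ge N(p)+1$. So the second claim follows from the first.
\end{proof}

\begin{lemma}\label{lem:center}
If $t>0$, then for all $j$ in $[k]$, the function $Q$ varies by at most $5t/s_j$ on the middle half of block $j$, and
\begin{equation}\label{eq:center}
\int_{q_{j-1}}^{q_j}|Q(u)-y_j|\,du\le(1+6\eps)t\le2t.
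\end{equation}
\end{lemma}
\begin{proof}
Let $u\le u'$ lie in the middle half. Pairing the first quarter of the block with the last quarter shows that the cost of the block is at least $(Q(u')-Q(u))s_j/4$. The first claim now follows from Lemma~\ref{lem:blocks}.

Let $F(y)=\int_{q_{j-1}}^{q_j}|Q(u)-y|\,du$, and let $J$ be the convex hull of $Q(W_j)$. The interval $J$ has length at most $5t/s_j$. It contains $y_j$, and it contains the value of $Q$ at the midpoint of the block, which minimizes $F$. In the interior of $J$, the two parts of the block outside $W_j$ make opposite contributions to the slope of $F$. So $F$ is $\eps s_j$-Lipschitz on $J$, and $F(y_j)\le(1+\eps)t+5\eps t$.
\end{proof}

We call block $j$ \emph{large} if $s_j\ge\eps/k$.

\begin{lemma}\label{lem:cost}
For every profile $\pi$, we have $C(\pi,\MB(\pi))\le(1+11\eps)kt\le3kt$. If $t>0$, then this holds even when only the facilities of large blocks may be used.
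\end{lemma}
\begin{proof}
The case $t=0$ is clear. For a large block, $s_jh_j\le2\eps t$. So by~\eqref{eq:center}, the integral of $d(Q(u),P_j)$ over the block is at most $(1+8\eps)t$. The other blocks have total mass less than $\eps$. Hence every agent has mass at least $1-\eps$ in large blocks, and the social cost is at most $k(1+8\eps)t/(1-\eps)\le(1+11\eps)kt$.
\end{proof}

We turn next to incentives.

\begin{lemma}\label{lem:sp}
Mechanism $\MB$ is $(10k^2/\eps)$-strategyproof.
\end{lemma}
\begin{proof}
Suppose that the agent at $x=\pi_i$ changes its report, giving the profile $\pi^*$. Let $\tau=\MB(\pi)$ and $v=d(x,\tau)$. Let $\tau^*=\MB(\pi^*)$ and $v^*=d(x,\tau^*)$, and use stars for the other quantities associated with $\pi^*$. Lemmas~\ref{lem:minmax}(a) and~\ref{lem:cost} give
\[
t\le C(\pi,\tau^*)\le C(\pi^*,\tau^*)+v^*\le3kt^*+v^*,
\]
and therefore
\begin{equation}\label{eq:sp}
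v\le C(\pi,\tau)\le9k^2t^*+3kv^*.
\end{equation}
If $t^*=0$, we are done. Otherwise, choose $j$ with $v^*=|x-y_j^*|+h_j^*$, and let $s=s_j^*$. Since $h_j^*\ge\eps t^*/s$, we have $t^*\le sv^*/\eps$. If $s\le1$, then~\eqref{eq:sp} gives $v\le(9k^2/\eps+3k)v^*\le10k^2v^*/\eps$.

Suppose that $s>1$. For each agent $a$, let $\omega_a\in[0,1]$ be the mass of that agent in block $j$ of $\pi^*$. These weights sum to $s$. By~\eqref{eq:center}, the weighted sum of the distances from the reports in $\pi^*$ to $x$ is at most $2t^*+sv^*\le3sv^*/\eps$. Returning the deviating agent to $x$ does not increase this sum. Hence
\[
C(\pi,\tau)\ge\sum_a\omega_a\,(v-|\pi_a-x|)\ge sv-3sv^*/\eps.
\]
Combining this with the upper bound in~\eqref{eq:sp} and dividing by $s$, we obtain
\[
v\le(3+9k^2+3k\eps)v^*/\eps\le10k^2v^*/\eps,
\]
where the last step uses $k\ge2$ and $\eps\le1/8$.
\end{proof}

It remains to show that $\MB$ is cost-Lipschitz. A facility can move very quickly when its block has tiny mass. The next lemma shows that this motion does not affect any service cost. Let
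\[
\beta_0=\frac{\eps^2}{3k}.
\]

\begin{lemma}\label{lem:hidden}
If $t>0$ and $s_j\le\beta_0$, then there is a large block $l$ such that $d(x,P_l)\le d(x,P_j)$ for all real $x$.
\end{lemma}
\begin{proof}
By~\eqref{eq:center}, some report $\pi_i$ is within $2t/s_j$ of $y_j$. By Lemma~\ref{lem:cost}, some large block $l$ has $d(\pi_i,P_l)\le3kt\le t/s_j$. Since $h_j\ge\eps^2t/(ks_j^2)\ge3t/s_j$, we conclude that $d(x,P_l)\le|x-y_j|+3t/s_j\le d(x,P_j)$.
\end{proof}

The remaining facilities move at bounded speed. We prove the following statement in Appendix~\ref{app:perturb}.

\begin{lemma}\label{lem:speed}
Let $\pi$ be a profile with $t>0$, let $\beta_0/2\le\beta\le1$, and let $\delta=\|\pi-\pi^*\|_1$. Each $s_j^*$ tends to $s_j$ as $\delta\to0$. Moreover, if $s_j\ge\beta$ and $\delta$ is small enough (depending on $\pi$, $k$, and $\eps$), then
\[
\|P_j-P_j^*\|_1=O\Bigl(\frac{k^2}{\eps^2\beta^2}\Bigr)\,\delta.
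\]
\end{lemma}

\begin{lemma}\label{lem:costLip}
Mechanism $\MB$ is $O(k^4/\eps^6)$-cost-Lipschitz.
\end{lemma}
\begin{proof}
By Fact~\ref{fact:local} of Appendix~\ref{app:local}, we may fix $\pi$ and assume that $\delta=\|\pi-\pi^*\|_1$ is small. Let $\tau=\MB(\pi)$ and $\tau^*=\MB(\pi^*)$.

Case 1: $t>0$. If $s_j<\beta_0/2$, then $s_j^*<\beta_0$. By Lemma~\ref{lem:hidden}, we can delete all such facilities from both solutions without changing any service cost. So $D(\tau,\tau^*)$ is at most the largest displacement of a remaining facility. By Lemma~\ref{lem:speed} with $\beta=\beta_0/2$, this is $O(k^4/\eps^6)\delta$.

Case 2: $t=0$. Then $t^*\le\delta$, and $d(x,\tau)$ is the distance from $x$ to the nearest report in $\pi$. By Lemma~\ref{lem:cost}, each report in $\pi^*$ has service cost at most $3k\delta$ under $\tau^*$. Thus $d(x,\tau^*)\le d(x,\tau)+(3k+1)\delta$.

Conversely, $x$ has a nearest facility in $\tau^*$ whose horizontal coordinate is within $2\delta/\beta_0$ of a report in $\pi^*$. This is clear if $t^*=0$, and otherwise it follows from Lemma~\ref{lem:hidden} and~\eqref{eq:center}. Thus $d(x,\tau)\le d(x,\tau^*)+(1+2/\beta_0)\delta$.
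\end{proof}

\begin{theorem}\label{thm:plane}
Let $k\ge2$ and $0<\eps\le1/8$. In the Manhattan plane, mechanism $\MB$ is $(10k^2/\eps)$-strategyproof and $O(k^4/\eps^6)$-cost-Lipschitz, and
\[
C(\pi,\MB(\pi))\le(1+11\eps)\,\frac{k}{k-b+1}\,C_b(\pi)
\]
for all profiles $\pi$ and all $b$ in $[k]$. Conversely, if a cost-continuous mechanism has social cost at most $\alpha C_b(\pi)$ on profiles of every size, then $\alpha\ge k/(k-b+1)$. In particular, the infimum of the constant approximation ratios of cost-continuous mechanisms is $k$.
\end{theorem}
\begin{proof}
The claims about $\MB$ follow from Lemmas~\ref{lem:minmax}(a), \ref{lem:cost}, \ref{lem:sp}, and~\ref{lem:costLip}. For the converse, let $R\to\infty$ in Lemma~\ref{lem:planeLower}(a).
\end{proof}

\subsection{Mechanism $\MC$}

For two facilities, neither block can be nearly empty. This allows us to control the positions of the facilities as well. Throughout this subsection $k=2$, and when $t=0$ we write $P_1=(y_1,h_1)=(\pi_1,0)$ and $P_2=(y_2,h_2)=(\pi_n,0)$.

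\begin{lemma}\label{lem:two}
The points $P_1$ and $P_2$ are $O(1/\eps^2)$-Lipschitz functions of the profile.
\end{lemma}
\begin{proof}
We first show that $1-\eps<q_1<n-1+\eps$ whenever $t>0$. Since $c(n-1,n)=0$, we have $c(0,n-1)\ge t$. By Lemma~\ref{lem:minmax}(b), $c(0,n)\ge2t$. On $[n-1,n]$, the function $c(0,q)$ is a minimum of affine functions of $q$, so it is concave. Hence $c(0,n-1+\eps)\ge(1+\eps)t$, and Lemma~\ref{lem:blocks} gives $q_1<n-1+\eps$. The same argument applied to $c(q,n)$ gives $q_1>1-\eps$. In particular, block $1$ contains half of agent $1$, and block $2$ contains half of agent $n$.

By Fact~\ref{fact:local}, we may fix $\pi$ and assume that $\delta=\|\pi-\pi^*\|_1$ is small. If $t>0$, apply Lemma~\ref{lem:speed} with $\beta=1/2$. If $t=t^*=0$, the claim is clear. Finally, suppose that $t=0<t^*$, so that $t^*\le\delta$. Then~\eqref{eq:center} gives $|y_1^*-\pi_1^*|\le4\delta$ and $|y_2^*-\pi_n^*|\le4\delta$, and both heights are at most $4\eps\delta$. So each point moves by $O(\delta)$.
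\end{proof}

We always have $y_1\le y_2$, but $(P_1,P_2)$ need not be in lexicographic order when $y_1=y_2$. To deal with this, we define mechanism $\MC$ by replacing each height $h_j$ with
\[
h_j'=d(y_j,\MB(\pi))=\min(h_j,\;h_{3-j}+y_2-y_1).
\]

\begin{theorem}\label{thm:two}
Let $k=2$ and $0<\eps\le1/8$. Mechanism $\MC$ is $(2+22\eps)$-approximate, $(40/\eps)$-strategyproof, and $O(1/\eps^2)$-Lipschitz. Its projection onto the line is $(2+22\eps)$-approximate and $O(1/\eps^2)$-Lipschitz. For every $n\ge4$, every cost-continuous mechanism, and hence every Lipschitz mechanism, has approximation ratio at least $2$ on $n$-profiles.
\end{theorem}
\begin{proof}
For all $x$, we have $d(x,\MB(\pi))\le|x-y_j|+h_j'\le d(x,P_j)$. So $\MC$ has the same service costs as $\MB$, and its first two properties follow from Theorem~\ref{thm:plane}. If $y_1=y_2$, then $h_1'=h_2'$. Thus $((y_1,h_1'),(y_2,h_2'))$ is always in lexicographic order, and the Lipschitz bound follows from Lemma~\ref{lem:two}. Projection increases neither the social cost nor the Lipschitz factor. The lower bound is Lemma~\ref{lem:planeLower}(c).
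\end{proof}

\section{Concluding Remarks}

With two facilities, continuity costs a factor of $2$, whether or not the facilities may leave the line. With $k\ge3$ facilities and continuous service costs, moving from the line to the Manhattan plane lowers the price from $\Theta(kn)$ to $k$. In the plane, the threshold stays the same if we also require the mechanism to be constant-strategyproof and to have Lipschitz service costs.

Several quantitative questions remain. We do not know whether the threshold $k$ is attained, and we have not optimized the dependence of our factors on $k$ and $\eps$. Our lower bound approaches $k$ only when $n$ is exponential in $k$. For smaller $n>k$, we have shown only that the best ratio lies between $k/2$ and $k$.

The lower bounds hold equally for the Euclidean distance. So does Theorem~\ref{thm:two}, with the strategyproofness factor multiplied by $\sqrt2$. However, Lemma~\ref{lem:hidden} relies on the Manhattan distance, and we leave the Euclidean upper bound open for $k\ge3$. It would also be interesting to know how many additional facilities a cost-continuous mechanism on the line needs in order to achieve a ratio independent of $n$.

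\begin{thebibliography}{99}
\bibitem{AK} Akofor, E., Kovalev, L.V.: Growth rate of Lipschitz constants for retractions between finite subset spaces. arXiv:2005.13579 (2020)
\bibitem{AMS} Andersen, R.N., Marjanovi\'c, M.M., Schori, R.M.: Symmetric products and higher-dimensional dunce hats. Topology Proc. \textbf{18}, 7--17 (1993)
\bibitem{Durocher} Durocher, S.: Geometric facility location under continuous motion: bounded-velocity approximations to the mobile Euclidean $k$-centre and $k$-median problems. Ph.D. thesis, University of British Columbia (2006)
\bibitem{Realloc} Fotakis, D., Kavouras, L., Kostopanagiotis, P., Lazos, P., Skoulakis, S., Zarifis, N.: Reallocating multiple facilities on the line. arXiv:1905.12379 (2019)
\bibitem{FHP} Fullerton, E.J., Hu, Z., Plaxton, C.G.: Constant-approximate and constant-strategyproof two-facility location. arXiv:2507.04485 (2025)
\bibitem{Gomes} Gomes, R., Klumper, S., Sch\"afer, G., Schl\"oter, J.: Improved lower bounds and output augmentation for facility location mechanisms. arXiv:2607.20196 (2026)
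\bibitem{Hoog} van der Hoog, I., van Kreveld, M., Meulemans, W., Verbeek, K., Wulms, J.: Topological stability of kinetic $k$-centers. arXiv:1810.00794 (2018)
\bibitem{Kovalev} Kovalev, L.V.: Symmetric products of the line: embeddings and retractions. Proc. Amer. Math. Soc. \textbf{143}(2), 801--809 (2015)
\bibitem{Lu} Lu, P., Sun, X., Wang, Y., Zhu, Z.A.: Asymptotically optimal strategy-proof mechanisms for two-facility games. In: Proc. 11th ACM Conference on Electronic Commerce, pp. 315--324 (2010)
\bibitem{Ma} Ma, M., Xiao, M., Bai, T., Khoussainov, B.: Facility location games with entrance fees. In: Proc. 37th AAAI Conference on Artificial Intelligence (2023)
\bibitem{Nguyen} Nguyen, K.T., Perotin, L., Simon, B.: Strategic facility location in Euclidean spaces. arXiv:2609.05132 (2026)
\bibitem{PT} Procaccia, A.D., Tennenholtz, M.: Approximate mechanism design without money. ACM Trans. Econ. Comput. \textbf{1}(4), Article 18 (2013)
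\end{thebibliography}

\appendix

\section{From Local to Global Lipschitz Bounds}\label{app:local}

We use the following standard fact.

\begin{fact}\label{fact:local}
Let $f$ map the $n$-profiles to a space with a pseudometric $\rho$. Suppose that for each $\pi$, the inequality $\rho(f(\pi),f(\pi^*))\le\kappa\|\pi-\pi^*\|_1$ holds for all $\pi^*$ sufficiently close to $\pi$. Then it holds for all $\pi$ and $\pi^*$.
\end{fact}
\begin{proof}
The $n$-profiles form a convex set. Given $\pi$ and $\pi^*$, let $\pi^{(u)}=(1-u)\pi+u\pi^*$. Let $U$ be the set of $u$ in $[0,1]$ such that $\rho(f(\pi),f(\pi^{(u)}))\le\kappa u\|\pi-\pi^*\|_1$. It contains $0$. Let $v=\sup U$. The hypothesis at $\pi^{(v)}$ and the triangle inequality show that $v$ belongs to $U$. If $v<1$, they also show that $U$ contains a larger number. So $v=1$.
\end{proof}

\section{Perturbation Analysis of Mechanism $\MB$}\label{app:perturb}

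In this appendix we prove Lemma~\ref{lem:speed}. Fix a profile $\pi$ with $t>0$, and let $\delta=\|\pi-\pi^*\|_1<t$, so that $t^*>0$. As before, stars mark the quantities associated with $\pi^*$.

\subsection{Motion of the Cuts}

\begin{lemma}\label{lem:cuts}
Let $j$ belong to $[k]$. If $\delta$ is small enough, then each endpoint of block $j$ moves by at most
\[
\eta_j=\frac{576\,k^2(2+s_j)^2}{\eps t}\,\delta.
\]
\end{lemma}
\begin{proof}
Fix $l$ in $[k-1]$ and $q$ in $[0,n]$, and let $r=\min(m_l(q)/t,2)$. Then $N_l(q)$ is a $(1/\eps)$-Lipschitz function of $r$. Since $rt=\min(m_l(q),2t)$,
\[
t\,|r-r^*|\le|rt-r^*t^*|+r^*|t^*-t|\le4\delta.
\]
So $|N_l(q)-N_l^*(q)|\le4\delta/(\eps t)$. It follows that, everywhere on $\R$,
\[
|\Psi-\Psi^*|\le(k-1)\Bigl(1+\frac1{6k}\Bigr)\frac{4\delta}{\eps t}\le\frac{4k\delta}{\eps t}.
\]
Passing to the limit at $+\infty$ gives the same bound for $k|\theta-\theta^*|$. Hence for all $l$ in $[k-1]$,
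\begin{equation}\label{eq:levels}
|\Psi(q_l^*)-\Psi(q_l)|\le|\Psi(q_l^*)-\Psi^*(q_l^*)|+l\,|\theta^*-\theta|\le\frac{8k\delta}{\eps t}.
\end{equation}

By Lemma~\ref{lem:blocks}, the measure $dN$ gives block $j$ weight at least $1/6$. If $q$ is within distance $1$ of the block and $z$ is in the block, then $\varphi(q-z)\ge\frac12(2+s_j)^{-2}$. So by~\eqref{eq:rate}, the function $\Psi$ increases at rate at least $1/(72k(2+s_j)^2)$ on $[q_{j-1}-1,q_j+1]$. Together with~\eqref{eq:levels}, this proves the claim as soon as $\eta_j<1$. The endpoints $q_0$ and $q_k$ do not move.
\end{proof}

\subsection{Motion of the Facilities}

\begin{proof}[of Lemma~\ref{lem:speed}]
By Lemma~\ref{lem:cuts}, $|s_j-s_j^*|\le2\eta_j$, which tends to zero with $\delta$. Now assume that $s_j\ge\beta$. Then $(2+s_j)/s_j\le3/\beta$, and so
\begin{equation}\label{eq:eta}
\frac{t\,\eta_j}{s_j^2}=O\Bigl(\frac{k^2}{\eps\beta^2}\Bigr)\,\delta.
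\end{equation}

We first consider $y_j$. The endpoints of $W_j$ are fixed convex combinations of the endpoints of block $j$, so they move by at most $\eta_j$. Take $\delta$ small enough that $s_j^*\ge\beta/2$ and that $W_j^*$ lies in the middle half of $[q_{j-1},q_j]$. The averages of $Q$ and $Q^*$ over $W_j^*$ differ by at most $\delta/(\eps s_j^*)\le2\delta/(\eps\beta)$. The uniform distributions on $W_j$ and $W_j^*$ have total variation distance
\[
1-\frac{|W_j\cap W_j^*|}{\max(|W_j|,|W_j^*|)}\le\frac{2\eta_j}{\eps s_j}.
\]
By Lemma~\ref{lem:center}, $Q$ varies by at most $5t/s_j$ on $W_j\cup W_j^*$. Hence
\[
|y_j-y_j^*|\le\frac{2\delta}{\eps\beta}+\frac{10\,t\,\eta_j}{\eps s_j^2}.
\]

Next, $h_j=H(t,s_j)$, where $H(t,s)=\eps t/s+\eps^2t/(ks^2)$. Since $s_j\ge\beta_0/2$, we have $\eps^2/(ks_j)\le6$. So at $(t,s_j)$ the partial derivatives satisfy $|\partial_tH|\le7/\beta$ and $|\partial_sH|\le13t/s_j^2$. Twice these bounds hold in a neighborhood of $(t,s_j)$. Thus for small $\delta$,
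\[
|h_j-h_j^*|\le\frac{14\delta}{\beta}+\frac{52\,t\,\eta_j}{s_j^2}.
\]
Substituting~\eqref{eq:eta} into the bounds for $y_j$ and $h_j$ completes the proof.
\end{proof}

\end{document}
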